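# Allocating Decision-Makers Along a Tree of Treatment Histories: A Short Proof of the Minimax Stepped Double Wedge Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

People who repeatedly receive advice from an algorithm may change how they use it, and how they decide without it. Wang and Baiocchi (2026) introduced the stepped double wedge trial to measure such changes, and derived its minimax design by symmetrizing arbitrary designs and then solving a Lagrangian system. In this work, we give a shorter, self-contained proof of their theorem. One second-moment calculation gives matching upper and lower bounds on the minimax risk. The groups compared by the estimators form a binary tree, and summing the two-term Cauchy–Schwarz inequality over this tree gives the optimal allocation. The proof uses no calculus. It also yields the optimal value of the relaxed problem and a bound on the cost of rounding.

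## 1 Introduction

### 1.1 Motivation

In a stepped double wedge trial, each decision-maker is always assisted by an algorithm, is never assisted, starts receiving assistance partway through, or stops receiving it partway through. The main theorem of Wang and Baiocchi (2026, Theorem 5.1) says that complete randomization among these arms is minimax. It also gives the arm sizes once the requirement that they be integers is relaxed.

The sizes are harder to find than in an ordinary multi-arm trial because the estimators pool arms. A decision-maker who starts assistance at time 5, for example, also serves as a control at times 2, 3, and 4. The existing proof optimizes over the arm sizes jointly, so this sharing produces a coupled system of equations. But any two of the groups being compared are either nested or disjoint. We use this fact to reduce the problem to dividing one group in two.

### 1.2 Contributions

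1. **We bound the risk of every design directly (Section 4).** The same identity is read once as a random assignment and once as a random choice of outcomes. There is no need to symmetrize a design, represent it as a mixture, or maximize the risk of that mixture.
2. **We obtain the allocation from a single inequality (Section 5).** It handles the onset wedge, the offset wedge, and the division of the budget between them together. Its equality case gives existence, uniqueness, and global optimality, replacing four families of stationarity equations and a convexity check.
3. **We bound the cost of rounding (Section 6).** This is a by-product and is not needed for the theorem.

The whole proof of the theorem is in Appendix A.1.

## 2 Related Work

The closest work is that of Basse, Ding, and Toulis (2023), who found minimax pulse and wedge designs, including a recursive allocation for pooled controls. Wang and Baiocchi (2026) extend their argument to two wedges. That argument uses four lemmas: invariance of the loss, improvement under symmetrization, a mixture representation, and a worst-case variance calculation. A Lagrangian calculation follows. We use none of these lemmas, but we keep their observation that the worst outcomes have no treatment effect and maximal variance.

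Averaging over permutations to justify randomization goes back to Wu (1981) and Li (1983); see also Hooper (1989), Kallus (2018), and Bai (2023). Our lower bound is the standard least favorable prior form of that idea. The variance formula we need is due to Neyman (1923). We prove it by the usual second-moment calculation for permutation sums, as in Hoeffding (1951).

Finally, the split at each node of our tree is a Neyman (1934) allocation, whose derivation from Cauchy–Schwarz is classical (Stuart, 1954). Backward recursions for allocation also appear in Zhang and van der Laan (2026), who optimize stagewise randomization probabilities for semiparametric efficient estimation. Our contribution is to show that these elementary tools, applied to the tree of histories, suffice for the double wedge theorem.

## 3 Notation, Setup, and Assumptions

Fix $T\ge2$ periods and $N\ge 2T$ decision-makers. We write treatment sequences as binary words, with $1$ for assistance and exponents for repetition. The trial has $2T$ arms:

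| Arm | Trajectory | Size |
|---|---|---|
| Always-control | $0^T$ | $N_0$ |
| Always-treated | $1^T$ | $N_1$ |
| Onset at $t=2,\dots,T$ | $0^{t-1}1^{T-t+1}$ | $a_t$ |
| Offset at $t=2,\dots,T$ | $1^{t-1}0^{T-t+1}$ | $b_t$ |

Wang and Baiocchi write $N_{w_{t,\infty}}$ for $a_t$ and $N_{w_{1,t}}$ for $b_t$. An *allocation* $n$ is a list of positive real arm sizes summing to $N$. An *assignment* $\mathbf Z$ gives a trajectory $\mathbf Z_i$ to each decision-maker $i$, and a *design* $\pi$ is any distribution on assignments. For an integer allocation $n$, the *completely randomized design* $\pi_n$ is uniform on the assignments with those arm sizes.

A *history* is an initial segment of a trajectory.

**Assumption 3.1 (Dependence on own history).** The outcome for decision-maker $i$ at time $t$ depends on $\mathbf Z$ only through the first $t$ entries of $\mathbf Z_i$.

This follows from the partial interference, full mediation, and non-anticipation assumptions of Wang and Baiocchi. Each history $h$ of length $t\ge1$ thus has a fixed vector $y(h)\in\mathbb R^N$ of time-$t$ potential outcomes. In their notation, $y_i(h)=Y_{it}(D_{it}(h))$. The collection of these vectors is a *schedule* $\mathbf Y$, and $\mathbb Y$ denotes the set of possible schedules. The *null schedule at $y$* has $y(h)=y$ for every $h$.

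**Assumption 3.2 (Bounded, permutation-invariant support).** There is a nonempty bounded set $\mathcal Y\subset\mathbb R^N$, closed under permutations of coordinates, such that:

1. every vector of every schedule in $\mathbb Y$ lies in $\mathcal Y$;
2. $\mathbb Y$ contains the null schedule at each $y\in\mathcal Y$.

The support used by Wang and Baiocchi, consisting of all schedules with vectors in such a set $\mathcal Y$, is a special case. With $\bar y$ denoting the mean of the coordinates of $y$, put

$$
V(y)=\frac1{N-1}\sum_{i=1}^N(y_i-\bar y)^2,\qquad V^*=\sup_{y\in\mathcal Y}V(y)<\infty .
$$

## 4 Which design is minimax? Complete randomization with unequal arms

Let $G_h$ be the set of decision-makers whose trajectory begins with $h$, and let $n_h=|G_h|$. For $2\le t\le T$,

$$
n_{0^t}=N_0+\sum_{l>t}a_l,\qquad n_{1^t}=N_1+\sum_{l>t}b_l,\qquad n_{0^{t-1}1}=a_t,\qquad n_{1^{t-1}0}=b_t .
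$$

For a real allocation, $n_h$ likewise denotes the total size of the arms beginning with $h$.

**Definition 4.1 (Effects and estimators).** Each effect has the form $\bar y(h)-\bar y(k)$ and is estimated by

$$
\frac1{n_h}\sum_{i\in G_h}y_i(h)-\frac1{n_k}\sum_{i\in G_k}y_i(k).
$$

The set $\mathcal P$ of pairs $(h,k)$ consists of the following, for $t=2,\dots,T$.

| Effect | $h$ | $k$ |
|---|---|---|
| Global, $\tau_t$ | $1^t$ | $0^t$ |
| Immediate, $\delta_t$ | $0^{t-1}1$ | $0^t$ |
| Habituation, $\Delta_t$ | $1^t$ | $0^{t-1}1$ |
| Skilling, $\lambda_t$ | $1^{t-1}0$ | $0^t$ |

**Definition 4.2 (Loss and worst-case risk).** The loss $L(\mathbf Z,\mathbf Y)$ is the sum of the squared errors of these estimators. If an arm is empty, some estimator is undefined and we set $L=\infty$. A design is *minimax* if it minimizes

$$
R(\pi)=\sup_{\mathbf Y\in\mathbb Y}\mathbb E_\pi L(\mathbf Z,\mathbf Y).
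$$

The allocation enters the risk through

$$
F(n)=\sum_{(h,k)\in\mathcal P}\Big(\frac1{n_h}+\frac1{n_k}\Big)
=\sum_{t=2}^T\Big(\frac3{n_{0^t}}+\frac2{n_{1^t}}+\frac2{a_t}+\frac1{b_t}\Big).
$$

We state the exact and integer-relaxed parts of the theorem separately.

**Theorem 4.1 (Minimax stepped double wedge design; Wang and Baiocchi, 2026).** *Suppose Assumptions 3.1 and 3.2 hold.*

*(a) Every integer allocation $n$ satisfies $R(\pi_n)=V^*F(n)$. If $n$ minimizes $F$ among integer allocations, then $\pi_n$ is minimax among all designs. If $V^*>0$, every minimax design uses only such allocations.*

*(b) Among real allocations, $F$ has a unique minimizer. It is given by*

$$
N_0=N\Bigg(1+\sqrt{\tfrac23}\,\frac{c_2}{d_2}+\sqrt{\tfrac23}\sum_{t=2}^Tc_t+\sqrt{\tfrac13}\,\frac{c_2}{d_2}\sum_{t=2}^Td_t\Bigg)^{-1},
$$

$$
N_1=\sqrt{\tfrac23}\,\frac{c_2}{d_2}N_0,\qquad a_t=\sqrt{\tfrac23}\,N_0c_t,\qquad b_t=\sqrt{\tfrac12}\,N_1d_t,
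$$

*where $c_T=d_T=1$ and, for $2\le t<T$, the positive numbers $c_t,d_t$ satisfy*

$$
\frac1{c_t^2}=\frac1{c_{t+1}^2}+\frac1{\big(1+\sqrt{2/3}\sum_{l>t}c_l\big)^2},\qquad
\frac1{d_t^2}=\frac1{d_{t+1}^2}+\frac1{\big(1+\sqrt{1/2}\sum_{l>t}d_l\big)^2}.
\tag{1}
$$

*Proof.* See Appendix A.1.

## 5 Where do the arm sizes come from? Splitting the budget along a tree

Take the histories that occur in $\mathcal P$, together with $0$, $1$, and the empty word $\varnothing$. They form a binary tree rooted at $\varnothing$. The internal nodes are $\varnothing$ and the words $0^t,1^t$ with $1\le t<T$. Each internal node $h$ has children $h0$ and $h1$, and the $2T$ leaves correspond to the arms. An allocation is therefore the same thing as a positive labeling of the tree with

$$
n_\varnothing=N,\qquad n_h=n_{h0}+n_{h1}\quad\text{at each internal node }h.
$$

Let $m_h$ be the number of pairs in $\mathcal P$ that contain $h$. In particular, $m_\varnothing=m_0=m_1=0$. Then $F(n)=\sum_h m_h/n_h$, summed over all nodes.

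```
∅ [0] ─┬─ 0 [0] ─┬─ 00 [3] ─┬─ 000 [3]   always-control
       │         │          └─ 001 [2]   onset at 3
       │         └─ 01 [2]               onset at 2
       └─ 1 [0] ─┬─ 11 [2] ─┬─ 111 [2]   always-treated
                 │          └─ 110 [1]   offset at 3
                 └─ 10 [1]               offset at 2
```

**Figure 1: The tree of histories for $T=3$.** The weights $m_h$ are in brackets.

**Definition 5.1 (Scores).** Working from the leaves to the root, define the positive numbers

$$
g_h=\sqrt{m_h}\quad\text{at a leaf},\qquad
g_h=\sqrt{m_h+(g_{h0}+g_{h1})^2}\quad\text{at an internal node}.
\tag{2}
$$

Lemma A.2 shows that the optimal allocation follows one rule: **divide each group between its two children in proportion to their scores.** The resulting value of $F$ is $g_\varnothing^2/N$. Theorem 4.1(b) is this rule written out arm by arm.

**Example 5.1.** For $T=3$, we get $g_{00}\approx3.592$, $g_{11}\approx2.798$, and $g_\varnothing=g_{00}+\sqrt2+g_{11}+1\approx8.804$. Splitting from the root gives

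$$
(N_0,N_1,a_2,a_3,b_2,b_3)\approx N\,(0.2246,\ 0.1862,\ 0.1606,\ 0.1834,\ 0.1136,\ 0.1316).
$$

## 6 Considerations for rounding

The root score also determines when rounding down leaves every arm occupied, and it bounds the risk added by doing so.

**Proposition 6.1 (Cost of rounding).** *The smallest arm in Theorem 4.1(b) has size $b_2=N/g_\varnothing$. Suppose that $q=\lfloor N/g_\varnothing\rfloor\ge1$. Form an integer allocation $n'$ by rounding every arm down and distributing the remainder arbitrarily. Under Assumptions 3.1 and 3.2,*

$$
\frac{V^*g_\varnothing^2}{N}\le\min_\pi R(\pi)\le R(\pi_{n'})\le\Big(1+\frac1q\Big)\frac{V^*g_\varnothing^2}{N}.
$$

*Proof.* See Appendix A.2.

## 7 Conclusion

The minimax stepped double wedge theorem rests on two features of the trial. Each estimator compares two disjoint groups, so the worst-case risk of complete randomization is proportional to a sum of reciprocal group sizes. The groups form a tree, so that sum can be minimized one split at a time. The particular weights $3,2,2,1$ matter only when the splitting rule is converted into the formulas of the theorem. Giving the effects other positive weights in the loss changes the numbers $m_h$ and leaves the rule intact.

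## A Proofs

### A.1 Minimax Design

Let $\sigma$ be a uniformly random permutation of $\{1,\dots,N\}$. Write $\mathbf Y^\sigma$ for the schedule with entries $y_{\sigma(i)}(h)$ in place of $y_i(h)$.

**Lemma A.1 (Neyman's formula).** *For any schedule $\mathbf Y$ and any fixed assignment $\mathbf Z$ with no empty arm,*

$$
\mathbb E_\sigma L(\mathbf Z,\mathbf Y^\sigma)=\sum_{(h,k)\in\mathcal P}\left[\frac{V(y(h))}{n_h}+\frac{V(y(k))}{n_k}-\frac{V(y(h)-y(k))}{N}\right].
$$

*Proof.* If $u,v\in\mathbb R^N$ have mean zero, then $\sum_{r\ne s}u_rv_s=-\langle u,v\rangle$. Hence, both for $i=j$ and for $i\ne j$,

$$
\mathbb E\big[u_{\sigma(i)}v_{\sigma(j)}\big]=\Big(\mathbb 1\{i=j\}-\frac1N\Big)\frac{\langle u,v\rangle}{N-1}.
\tag{3}
$$

Fix $(h,k)\in\mathcal P$, and let $u,v$ be $y(h),y(k)$ with their means subtracted. The groups $G_h,G_k$ are disjoint, so we may define vectors $x^i=u/n_h$ for $i\in G_h$, $x^i=-v/n_k$ for $i\in G_k$, and $x^i=0$ otherwise. The error of the estimator under $\mathbf Y^\sigma$ is $\sum_i x^i_{\sigma(i)}$. By (3), its mean square is

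$$
\frac1{N-1}\Big(\sum_i\|x^i\|^2-\frac1N\Big\|\sum_ix^i\Big\|^2\Big)=\frac{V(u)}{n_h}+\frac{V(v)}{n_k}-\frac{V(u-v)}N .
$$

Sum over $\mathcal P$. ∎

**Lemma A.2 (Proportional splitting).** *Every real allocation satisfies $F(n)\ge g_\varnothing^2/N$. Equality holds for exactly one allocation, the one with $g_{h0}/n_{h0}=g_{h1}/n_{h1}$ at every internal node $h$.*

*Proof.* At an internal node, Cauchy–Schwarz and (2) give

$$
\frac{m_h}{n_h}+\frac{g_{h0}^2}{n_{h0}}+\frac{g_{h1}^2}{n_{h1}}\ \ge\ \frac{m_h+(g_{h0}+g_{h1})^2}{n_h}=\frac{g_h^2}{n_h},
$$

with equality exactly when $g_{h0}/n_{h0}=g_{h1}/n_{h1}$. Add these inequalities. For each internal node $h\ne\varnothing$, the term $g_h^2/n_h$ occurs once on each side and cancels. Since $g_h^2=m_h$ at the leaves, what remains is $F(n)\ge g_\varnothing^2/N$. Starting from $n_\varnothing=N$, the equality conditions prescribe one positive split at each internal node, and so define exactly one allocation. ∎

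**Proof of Theorem 4.1(a).** Fix an assignment $\mathbf Z$ with allocation $n$. Giving trajectory $\mathbf Z_i$ to decision-maker $\sigma(i)$, for every $i$, produces the design $\pi_n$. The groups become $\sigma(G_h)$, so the resulting loss is $L(\mathbf Z,\mathbf Y^\sigma)$. Dropping the subtracted terms in Lemma A.1 gives

$$
R(\pi_n)\le V^*F(n).
\tag{4}
$$

Now let $\pi$ be any design. We may assume it never leaves an arm empty, since otherwise $R(\pi)=\infty$. Write $n(\mathbf Z)$ for the allocation of $\mathbf Z$, and let $\mathbf Y$ be the null schedule at $y\in\mathcal Y$. Every $\mathbf Y^\sigma$ belongs to $\mathbb Y$, and the subtracted terms in Lemma A.1 vanish. Thus

$$
R(\pi)\ge\mathbb E_\sigma\mathbb E_\pi L(\mathbf Z,\mathbf Y^\sigma)=V(y)\,\mathbb E_\pi F(n(\mathbf Z)).
$$

Taking the supremum over $y$ gives

$$
R(\pi)\ge V^*\,\mathbb E_\pi F(n(\mathbf Z))\ge V^*\min_{n\text{ integer}}F(n).
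\tag{5}
$$

For $\pi=\pi_n$, the first inequality shows that (4) is an equality. Hence $\pi_n$ attains the lower bound (5) whenever $n$ is an integer minimizer. If $V^*>0$, the second inequality is strict for any design that gives positive probability to a non-minimizer. ∎

**Proof of Theorem 4.1(b).** Lemma A.2 identifies the unique minimizer, so it remains to put it in the stated form. At this allocation, set $\rho_h=g_h/n_h$. The two children of an internal node $h$ share the value $\rho_{h0}=\rho_{h1}=(g_{h0}+g_{h1})/n_h$. Therefore (2) reads

$$
\rho_h^2=\frac{m_h}{n_h^2}+\rho_k^2\qquad\text{for either child }k\text{ of }h,
\tag{6}
$$

with the last term absent if $h$ is a leaf.

Define positive numbers $c_t,d_t$ by $a_t=\sqrt{2/3}\,N_0c_t$ and $b_t=\sqrt{1/2}\,N_1d_t$. For $2\le t\le T$, the siblings of $0^t$ and $1^t$ are the onset and offset leaves, so

$$
\rho_{0^t}=\frac{\sqrt2}{a_t}=\frac{\sqrt3}{N_0c_t},\qquad
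\rho_{1^t}=\frac1{b_t}=\frac{\sqrt2}{N_1d_t}.
$$

At the leaves $0^T$ and $1^T$, equation (6) gives $c_T=d_T=1$. At $0^t$ and $1^t$ with $2\le t<T$, it gives

$$
\frac1{c_t^2}=\Big(\frac{N_0}{n_{0^t}}\Big)^2+\frac1{c_{t+1}^2},\qquad
\frac1{d_t^2}=\Big(\frac{N_1}{n_{1^t}}\Big)^2+\frac1{d_{t+1}^2}.
$$

These are the recursions (1), because $n_{0^t}=N_0+\sum_{l>t}a_l$ and $n_{1^t}=N_1+\sum_{l>t}b_l$.

Since $m_0=m_1=0$, equation (6) also gives $\rho_{00}=\rho_0=\rho_1=\rho_{11}$, that is, $N_1=\sqrt{2/3}\,(c_2/d_2)N_0$. Substituting into $N=N_0+N_1+\sum_{t=2}^T(a_t+b_t)$ gives the formula for $N_0$. ∎

### A.2 Cost of Rounding

**Proof of Proposition 6.1.** Let $n$ be the real minimizer. By (6), $\rho$ never increases from a node to its child. Every leaf therefore satisfies

$$
n_h=\frac{\sqrt{m_h}}{\rho_h}\ge\frac1{\rho_\varnothing}=\frac N{g_\varnothing}.
$$

Equality holds at the leaf $10$, because $m_\varnothing=m_1=0$ and $m_{10}=1$. This proves the claim about $b_2$.

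Every arm size $x$ is thus at least $q$, so $x/\lfloor x\rfloor\le1+1/q$. Group sizes are sums of arm sizes, so $n_h/n'_h\le1+1/q$ at every node. Hence $F(n')\le(1+1/q)F(n)=(1+1/q)g_\varnothing^2/N$. The upper bound now follows from (4), and the lower bound from (5) and Lemma A.2. ∎
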